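# THE EXACT SEQUENCE MEMORY CAPACITY OF RANDOM ORTHOGONAL LINEAR NETWORKS FOR SPARSE, SPECTRALLY FLAT INPUT STREAMS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A recurrent network can hold more past samples than it has nodes if its input is sparse. The known guarantees lose logarithmic factors, so they show no such gain for a large network whose input has a fixed density of events. We determine the capacity in this regime for a linear Echo State Network with $M$ nodes and damped Haar orthogonal connectivity, driven by an infinite stream. An event is a scaled translate of one of finitely many finite waveforms. We assume that the recall window has length $O(M)$, that the input spectrum obeys an $L^4$ bound, and that the older input obeys a growth bound. With high probability, at a noise level independent of $M$, the state determines any one fixed input with $(1-\varepsilon)M$ events in the window, and all inputs with $(1-\varepsilon)M/2$ events at once. The mean-square error is arbitrarily small on all but an arbitrarily small part of the window. For spike inputs, no linear network improves either constant. For Bernoulli–Gaussian inputs of density $\rho$, the optimal memory curve tends to a step at lag $M/\rho$ in a large-network, low-noise limit. We do not give an efficient decoder.

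***Index Terms*—** Echo State Networks, Sequence Memory, Compressed Sensing, Random Orthogonal Matrices

## 1. INTRODUCTION

A network that processes a time series can use only the part of the past that its present state retains. The length of this part is its Short Term Memory (STM) capacity. For independent Gaussian inputs, a linear network with $M$ nodes retains at most $M$ samples [1, 2]. Ganguli and Sompolinsky [3] argued from an annealed approximation that sparse inputs can be retained for longer. Yap, Charles and Rozell [4] treated the exact dynamics of an Echo State Network (ESN) through the Restricted Isometry Property (RIP). They found that $M\gtrsim K\mu^2\log^4N$ nodes store a $K$-sparse sequence of length $N$, where $\mu$ is the coherence of the sparsity basis.

For a stream with a fixed density $\rho$ of events we have $K=\rho N$, and this bound gives $N>M$ only while $\log^4N\lesssim 1/\rho$. It does not decide whether a large random network gains anything from sparsity. Counting unknowns suggests that the capacity might be as large as $M/\rho$. But counting ignores noise, and it ignores the infinitely many older inputs that also enter the state.

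We show that the count is correct for spectrally flat inputs. A random orthogonal network, with only its damping adjusted to the window, recalls one event per node from an infinite stream, at a noise level that does not shrink as the network grows. If one network must serve all such inputs simultaneously, it recalls one event per two nodes. For spikes of density $\rho\le1/2$ the two capacities are $M/\rho$ and $M/(2\rho)$, and both are optimal among linear networks. The guarantees hold for every finite dictionary of finite waveforms, whatever its coherence.

The main estimate is Theorem 4.5, a substitute for the RIP that is valid up to sparsity $(1-\varepsilon)M$. Section 5 derives the capacities and the memory curve from it.

## 2. ECHO STATE NETWORKS AND SPARSE STREAMS

We consider the linear ESN

$$x[n]=Wx[n-1]+z\,s[n],\qquad W=qO,\quad 0<q\le1, \tag{1}$$

where $O$ is Haar distributed on the $M\times M$ orthogonal group. The feed-forward vector $z$ is any unit vector independent of $O$. We also allow the choice of [4], normalized to unit length, which has equal weight on all eigenvectors.

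Let $s_n$ be the input received $n$ steps ago, and call $s=(s_0,s_1,\dots)$ the *history*. The current state is

$$x(s)=AQs,\qquad A=[\,z\mid Oz\mid O^2z\mid\cdots],\qquad Q=\operatorname{diag}(1,q,q^2,\dots).$$

The *window* is $\{0,\dots,N-1\}$, and $s^{(b)}=(s_{bN},\dots,s_{bN+N-1})$ is the $b$-th block of the history. We write

$$e(\theta)=e^{2\pi i\theta},\qquad \hat v(\theta)=\sum_nv_ne(n\theta),\qquad \|g\|_*=\sum_{b\ge0}\|g^{(b)}\|_2.$$

Frequencies lie in $\mathbb R/\mathbb Z$, which has measure one.

A *dictionary* $\mathcal D$ is a finite set of finitely supported real sequences. An *atom* is a translate of one of them, restricted to the window. A history is *$K$-sparse* if $s^{(0)}$ is a linear combination of at most $K$ atoms. This covers spikes, block transforms of fixed length, and compactly supported wavelets with a fixed number of levels.

A history is *flat* if

$$\big\|\widehat{s^{(0)}}\big\|_{L^4}\le\sqrt N\qquad\text{and}\qquad\|s^{(b)}\|_2\le2^b\sqrt N\quad(b\ge1). \tag{2}$$

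The first condition prevents the energy from concentrating on few frequencies. Up to scaling it is typical. If $s^{(0)}$ has norm at most $\sqrt N$ and independent random signs, or is centered Gaussian with covariance at most $I$, then

$$\mathbb E\big\|\widehat{s^{(0)}}\big\|_{L^4}^4\le3N^2. \tag{3}$$

No assumption is made on the times of the events.

The closest earlier results are [4] and its sequels [5, 6], which treat random feed-forward vectors, infinite inputs and multiple streams. They retain the logarithmic factors, and they model the eigenvalues as independent, which those of a Haar matrix are not. In Compressed Sensing, robust recovery at one measurement per degree of freedom is known for stochastic sources and Gaussian or spatially coupled matrices [7, 8, 9], with a converse in [10]. Those proofs use independent matrix entries. Up to a rotation, our matrix $A$ has only $O(M)$ random parameters.

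## 3. BEYOND THE RESTRICTED ISOMETRY PROPERTY

The RIP of order $K$ asks that $\|Av\|_2\approx\|v\|_2$ for every $K$-sparse $v$. For random rows of a Fourier matrix it holds with $O(K\log^2K\log N)$ rows [11], and a recent bound is $O(K\log(2K)\log(2eN/K))$ [12]. A guarantee for $K\le cM$ is available when the support is random and the sampling fraction is fixed [13].

Some logarithm is unavoidable for the RIP itself [14]. In the model of [4] with independent eigenvalues, the spectrum has a gap of order $(\log M)/M$. A smooth tone burst of length $K\asymp M$, tuned to the middle of that gap, is $K$-sparse and has $\|Av\|_2=o(\|v\|_2)$.

The burst occupies a vanishing fraction of the frequencies. We therefore ask that a small value of $\|Av\|_2$ force $\hat v$ to be small at *most* frequencies. For spikes and independent eigenvalues, standard symmetrization gives a statement of this kind with an additive error of order $\sqrt{K\log(eN/K)/M}\,\|v\|_2$. That error does not vanish with the noise, and it makes the statement empty long before $K$ reaches $M$. Our estimate has no additive error.

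The proof starts from a special set of frequencies that folds the time axis and leaves small Vandermonde systems. This device comes from multicoset sampling [15]. We then move these frequencies to random positions one at a time, as in Lindeberg's replacement method, and finish with a net and small-ball argument. We use the following classical facts.

**Large sieve** [16]. For $S\subset\{0,\dots,N-1\}$, let $\Sigma(r)=\sum|\widehat{1_S}(j/r)|^2$, summed over the residues $j$ coprime to $r$. Then $\sum_{r\le Y}\Sigma(r)\le(N+Y^2)|S|$. Also, if $g$ is supported on $N$ consecutive integers and $I$ runs over disjoint arcs of length $1/P$, then

$$\sum_I\sup_I|\hat g|^2\le(P+4\pi N)\|g\|_2^2. \tag{4}$$

**Bernstein and Remez inequalities** [17]. A trigonometric polynomial $f$ of degree $n$ satisfies $\|f'\|_\infty\le2\pi n\|f\|_\infty$. A real polynomial $p$ of degree at most $D$ satisfies $\sup_I|p|\le(4|I|/|E|)^D\sup_E|p|$ for every measurable subset $E$ of an interval $I$.

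**Logarithmic derivative** [18]. For a nonzero complex polynomial $p$ of degree at most $N$, the set of $\theta$ with $|(p'/p)(e(\theta))|>y$ has measure at most $CN/y$, where $C$ is absolute.

## 4. A RESTRICTED INEQUALITY FOR ECHO STATE NETWORKS

Fix $\mathcal D$, $L\ge1$ and $\varepsilon\in(0,1/2)$. Throughout this section $N\le LM$ and $K\le(1-\varepsilon)M$. Constants may depend on $\mathcal D,L,\varepsilon$ and on auxiliary parameters already fixed. They never depend on $M,N,K,q$, the input, or the parameter $T$ introduced below.

Let $\theta_i\in(0,1/2)$ be the nontrivial eigenangles of $O$. Let $w_i$ be the squared norm of the projection of $z$ on the corresponding invariant plane. For real summable $v$, the spectral theorem gives

$$\|Av\|_2^2\ge\sum_iw_i|\hat v(\theta_i)|^2. \tag{5}$$

Let $\mathcal I_P$ be the family of arcs $[(j-\frac12)/P,(j+\frac12)/P)$, $j\in\mathbb Z$, that lie in $(0,1/2)$. These arcs and their reflections account for all but at most two residues $j$ modulo $P$. Given $\gamma\in(0,1)$, call $\theta_i$ *strong* if $w_i\ge\gamma/M$, and let $n(I)$ count the strong eigenangles in $I$.

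**Lemma 4.1.** *(i) For a Borel set $\mathcal B\subset(0,1/2)^k$, the probability that some $k$ distinct eigenangles form a tuple in $\mathcal B$ is at most $(2M)^k|\mathcal B|$.*

*(ii) There is an absolute constant $C_0$ such that, with probability at least $1-Ce^{-cM}$,*

$$\sum_{I\in\mathcal I_P}\big(M/P-n(I)\big)_+\le C_0\sqrt{MP}+2\gamma M\qquad\text{for all }P\le M. \tag{6}$$

*Proof.* Given $\det O$, the eigenangles form a determinantal process [19, Ch. 3]. Its kernel is the projection onto between $M/2-1$ and $M/2$ sines or cosines of consecutive integer or half-integer frequencies. The diagonal of the kernel is at most $2M$, and its integral over any interval $I$ is $M|I|+O(1)$. Hadamard's inequality bounds the $k$-point correlation function by $(2M)^k$, which proves (i).

For (ii), first count all eigenangles. The variance of each count is at most its mean, so the sum in (6) has expectation at most $C_0\sqrt{MP}$. It changes by at most one when a point is added or removed. Such a function of a determinantal projection process with $k$ points exceeds its mean by $a$ with probability at most $e^{-ca^2/k}$ [20]. Take $a=\gamma M$ and sum over $P$.

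It remains to see that at most $\gamma M$ eigenangles are not strong. For the vector of [4], every $w_i$ equals $2/M$. Otherwise, by conjugation invariance, the weights are distributed as $(\xi_{2i-1}^2+\xi_{2i}^2)/\|\xi\|_2^2$ with $\xi$ standard Gaussian in $\mathbb R^M$. Each numerator is below $2\gamma$ with probability at most $\gamma$. Except with exponentially small probability, at most $\gamma M$ numerators are that small and $\|\xi\|_2^2\le2M$. ∎

The next lemma chooses the modulus by which we fold the time axis.

**Lemma 4.2.** *Let $\gamma>0$, let $R$ be sufficiently large, and then let $M$ be sufficiently large. For every $S\subset\{0,\dots,N-1\}$ with $|S|\le M$, there is an integer $P\in(M/2R,M/R]$ such that the sets $S_a=S\cap(a+P\mathbb Z)$ satisfy*

$$\sum_{a\bmod P}\big||S_a|-|S|/P\big|\le\gamma M.$$

*Proof.* By Cauchy–Schwarz and Parseval, the square of the left side is at most $\sum_{r\mid P,\,r>1}\Sigma(r)$. Put $X=M/R$, fix an integer $k$, and choose $P$ uniformly among the integers in $(X/2,X]$ congruent to $1$ modulo $k!$. An integer $r>1$ can divide $P$ only if it is coprime to $k!$, so that $r>k$. It then divides $P$ with probability at most $2/r+3k!/X$. The large sieve, applied on dyadic ranges of $r$, gives

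$$\mathbb E\sum_{r\mid P,\,r>1}\Sigma(r)\le C\Big(\frac Nk+X+\frac{k!}{X}(N+X^2)\Big)M\le C\Big(\frac Lk+\frac{k!}R+\frac{k!\,LR}M\Big)M^2,$$

with absolute constants. Choose $k$, then $R$, then $M$ large. ∎

Fix $s\in\mathbb R^N$. A *model space* is a space $V=Q\operatorname{span}\{s,\psi_1,\dots,\psi_K\}\subset\mathbb R^N$, where the $\psi_j$ are atoms. There are $e^{O(M)}$ model spaces, each of dimension at most $M$. For a tuple $\Theta$ of frequencies and $T\ge1$, define

$$\eta=e^{-T},\qquad G_\Theta(v)=\frac1M\sum_{\theta\in\Theta}|\hat v(\theta)|^2,\qquad\Phi(\Theta)=\log\det(\eta^2I+G_\Theta).$$

In the determinant, $G_\Theta$ is regarded as an operator on the Euclidean space $V$.

Let $a_\theta$ have as its two columns the projections on $V$ of $M^{-1/2}(\cos2\pi n\theta)_{n<N}$ and $M^{-1/2}(\sin2\pi n\theta)_{n<N}$. Adding $\theta$ to $\Theta$ multiplies the determinant by

$$f(\theta)=\det\big(I_2+a_\theta^{\mathsf T}(\eta^2I+G_\Theta)^{-1}a_\theta\big).$$

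This is a trigonometric polynomial of degree at most $4N$. For large $T$,

$$1\le f\le(1+L\eta^{-2})^2\le e^{5T}. \tag{7}$$

**Lemma 4.3.** *Let $\gamma>0$, let $R$ be sufficiently large, and then let $M$ and $T$ be sufficiently large. Every model space has an integer $P\in(M/2R,M/R]$, independent of $T$, with the following property. Put $h=\lfloor(1-\varepsilon/2)M/P\rfloor$. Let $(h_I)_{I\in\mathcal I_P}$ be integers with*

$$0\le h_I\le h,\qquad\sum_I(h-h_I)\le3\gamma M. \tag{8}$$

*If $\Theta$ consists of $h_I$ independent uniform points in each arc $I$, then*

$$\Pr\{\Phi(\Theta)<-23\gamma MT\}\le8^M\,T^{-\gamma M/12}.$$

*Proof. Step 1: an echelon basis.* Let $\ell_0$ bound the lengths of the waveforms, and put $\ell=\lceil\ell_0/\gamma\rceil$. Cut $\mathbb Z$ into intervals of length $\ell$, with an offset for which at most $\gamma M$ of the $K$ atoms cross a cut. Discard those atoms, the vector $s$, and the atoms in intervals not contained in the window.

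The atoms remaining in an interval span one of finitely many subspaces of $\mathbb R^\ell$. Each such subspace has an echelon basis of unit vectors whose leading entries have modulus at least some $c>0$. Multiply each basis vector by $Q$ and divide it by $q^n$, where $n$ is its leading index. We obtain vectors $b_n\in V$, indexed by a set $S$ with $|S|\le K$, such that

$$\operatorname{supp}b_n\subset[n,n+\ell),\qquad\|b_n\|_2\le1,\qquad|(b_n)_n|\ge c.$$

Their span has codimension at most $\gamma M+2\ell+1$ in $V$.

Take $P$ from Lemma 4.2. For large $R$ we have $|S|/P\le h\le2R$, so deleting at most $\gamma M$ indices leaves at most $h$ in each residue class. Delete also the at most $\ell h$ indices whose residue in $\{0,\dots,P-1\}$ exceeds $P-\ell$. Let $B$ be the matrix of the remaining vectors and $V_0$ their span. Its codimension in $V$ is at most $3\gamma M$.

*Step 2: one good configuration.* Put $\alpha=1/(4LR)$ and $\beta_i=(i-\frac{h+1}2)\alpha$ for $1\le i\le h$. Let $\Theta_0$ consist of all points $(j+\beta_i)/P$, with $j$ running modulo $P$. This set is symmetric and has $h$ points in each arc of $\mathcal I_P$. Parseval's identity in $j$ gives

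$$G_{\Theta_0}(v)=\frac PM\|Fv\|_2^2,\qquad(Fv)_{a,i}=\sum_tv_{a+tP}\,e(t\beta_i),\quad0\le a<P.$$

Suppose that $r_a$ columns of $B$ have leading index congruent to $a$. Select from $FB$ the rows $(a,i)$ with $i\le r_a$. A column with leading residue $a$ vanishes in all rows of smaller residue, so the selected square matrix is block triangular. Up to column factors of modulus at least $c$, each diagonal block is a Vandermonde matrix in distinct numbers $e(t\alpha)$, $0\le t\le2LR$. Only finitely many such Vandermonde matrices occur. Hence the selected minor has modulus at least $e^{-O(M)}$.

The matrix $F^*F$ is real, since the $\beta_i$ are symmetric. Cauchy–Binet and $\det(B^{\mathsf T}B)\le1$ show that the form $G_{\Theta_0}$ has determinant at least $e^{-O(M)}$ on $V_0$. The Schur complement of the $V_0$ block in $\eta^2I+G_{\Theta_0}$ is at least $\eta^2I$. Therefore

$$\Phi(\Theta_0)\ge-6\gamma MT-O(M).$$

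Now delete the at most $2h$ points outside the arcs of $\mathcal I_P$ and their reflections. Next delete the reflected points, which halves the form and lowers $\Phi$ by at most $M\log2$. Finally delete $h-h_I$ points from each $I$. By (7), a single deletion costs at most $5T$. The resulting tuple $\Theta_*$ has $h_I$ points in each $I$, and $\Phi(\Theta_*)\ge-22\gamma MT$ for large $M$ and $T$.

*Step 3: moving the points.* Replace the points of $\Theta_*$ one at a time by independent uniform points in the same arcs. Replacing $\theta_*\in I$ by $\theta$ lowers $\Phi$ by $\log(f(\theta_*)/f(\theta))$, where $f$ satisfies (7) and depends only on the other points.

Put $D=\lfloor6T/\log T\rfloor$, and let $p$ be the Taylor polynomial of $f$ of degree $D$ at $\theta_*$. Since $|I|\le2R/M$, Bernstein's inequality gives, for large $T$,

$$\sup_I|f-p|\le e^{5T}\frac{(16\pi LR)^{D+1}}{(D+1)!}\le\frac12.$$

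As $f\ge1$, we have $f/2\le p\le3f/2$ on $I$. By the Remez inequality, $(\sup_Ip/p(\theta))^{1/D}$ exceeds $y$ with probability at most $4/y$. Integrating this tail yields

$$\mathbb E\big(f(\theta_*)/f(\theta)\big)^{1/(2D)}\le8.$$

There are at most $M$ replacements, so

$$\mathbb E\exp\frac{\Phi(\Theta_*)-\Phi(\Theta)}{2D}\le8^M.$$

Since $T/(2D)\ge(\log T)/12$, Markov's inequality finishes the proof. ∎

The exponential rate in this bound grows with $T$, which will pay for a union bound over all model spaces. The determinant still allows a small proportion of poorly observed directions. We control those with the next lemma.

**Lemma 4.4.** *Let $0\ne v\in\mathbb R^N$ and $H\ge1$. For every $P$, all but $CN/H$ arcs $I\in\mathcal I_P$ are* regular, *in the sense that*

$$\big|\{\theta\in I:|\hat v(\theta)|\le t\sup\nolimits_I|\hat v|\}\big|\le C_H\,t^{1/H}|I|\qquad\text{for all }t>0.$$

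*Here $C$ is absolute and $C_H$ depends only on $H$.*

*Proof.* Write $\hat v(\theta)=p(e(\theta))$, and let $\zeta_I$ be the image of the center of $I$ on the unit circle. Summing over the zeros $\zeta$ of $p$ with multiplicity, put

$$\nu_I=\sum_\zeta\min\{1,\,100P^{-2}|\zeta-\zeta_I|^{-2}\}.$$

Then $\sum_I\nu_I\le CN$. Together with the bound on the logarithmic derivative, this shows that all but $CN/H$ arcs have two properties: $\nu_I\le H$, and $|p'/p|\le HP$ on at least half of $I$.

Fix such an arc. Factor $p=p_1p_2$, where $p_1$ is monic and contains the at most $H$ zeros within $10/P$ of $\zeta_I$. Some point of the arc satisfies $|p'/p|\le HP$ and is at distance at least $1/(4HP)$ from these zeros. There $|p_2'/p_2|\le5H^2P$. The derivative of $p_2'/p_2$ is at most $CHP^2$ in modulus on the arc, so $|p_2|$ varies over it by a factor at most $e^{CH^2}$.

If $\theta\in I$ and $e(\theta)$ is at distance at least $r/P$ from every zero of $p_1$, where $r\le1$, it follows that

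$$|\hat v(\theta)|\ge e^{-CH^2}(r/14)^H\sup\nolimits_I|\hat v|.$$

The other points of $I$ have measure at most $Hr/P$. Take $r$ to be a suitable multiple of $t^{1/H}$. If that value exceeds one, the claim is trivial. ∎

We can now state the substitute for the RIP.

**Theorem 4.5.** *Fix $\mathcal D$, $L\ge1$ and $\varepsilon\in(0,1/2)$. There are $C,c>0$ with the following property. Let $N\le LM$, $K\le(1-\varepsilon)M$ and $0<q\le1$, and fix $s\in\mathbb R^N$. With probability at least $1-Ce^{-cM}$, for every $K$-sparse $s'\in\mathbb R^N$ and every real summable sequence $g$, the vector $v=Q(s-s')$ satisfies*

$$|\hat v(\theta)|\le C\big(\|A(v+g)\|_2+\|g\|_*\big)^{1-\varepsilon}\,\|v\|_2^{\varepsilon} \tag{9}$$

*outside a set of frequencies of measure at most $\varepsilon$.*

*Proof.* We may assume that $M$ is large. Put $R_1=\max\{10/\varepsilon,(40C_0/\varepsilon)^2\}$ and $P_1=\lfloor M/R_1\rfloor$, and call the arcs of $\mathcal I_{P_1}$ *short*. Choose $H$ so that Lemma 4.4 leaves at most $\varepsilon P_1/20$ irregular short arcs. Set

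$$\gamma=\frac{\varepsilon^2}{112HR_1}.$$

Choose $R\ge\max\{R_1,(C_0/\gamma)^2\}$ large enough for Lemma 4.3. The integer $T$ will range over $T\ge T_0$, with $T_0$ chosen last.

*Step 1: independent frequencies.* Fix a model space $V$, its modulus $P$, integers $(h_I)$ as in (8), and a family containing all but at most $\varepsilon P_1/20$ short arcs. Let $\Theta$ be as in Lemma 4.3. Let $\Theta'$ consist of one further independent uniform point $\theta'_I$ in each short arc of the family. Call $(\Theta,\Theta')$ *bad* if some unit vector $v\in V$ satisfies

$$G_\Theta(v)\le\eta^2,\qquad G_{\Theta'}(v)\le\eta^2,\qquad\big|\{|\hat v|>2\eta^{1-\varepsilon}\}\big|>\varepsilon. \tag{10}$$

We claim that

$$\Pr\{\text{bad}\}\le8^MT^{-\gamma M/12}+e^{-\gamma MT}. \tag{11}$$

By Lemma 4.3 we may fix $\Theta$ with $\Phi(\Theta)\ge-23\gamma MT$. Let $\lambda_j$ be the eigenvalues of $G_\Theta$ on $V$, so that $\sum_j\lambda_j\le LM$. The unit vectors with $G_\Theta(v)\le\eta^2$ lie in an ellipsoid with semi-axes $\sqrt2\,\eta(\eta^2+\lambda_j)^{-1/2}$. By comparing volumes, they contain an $\eta$-net of size at most

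$$e^{O(M)}\prod_j\max\{1,(\eta^2+\lambda_j)^{-1/2}\}\le e^{O(M)-\Phi(\Theta)/2}\le e^{12\gamma MT}.$$

Suppose that $v$ satisfies (10), and let $v_0$ be a net point with $\|v-v_0\|_2\le\eta$. The set in (10) is symmetric, so it meets at least $\varepsilon P_1/2-1$ short arcs. Remove those outside the family and those irregular for $v_0$, at most $\varepsilon P_1/10$ in all. Remove also those on which

$$\sup_I|\hat v-\hat v_0|>C_1\eta\qquad\text{or}\qquad|\hat v(\theta_I')|>C_1\eta.$$

By (4) and (10), these number at most $\varepsilon P_1/10$ for a suitable constant $C_1$. At least $\varepsilon P_1/4$ arcs remain. For large $T$, each has $\sup_I|\hat v_0|\ge\eta^{1-\varepsilon}$, and hence

$$|\hat v_0(\theta'_I)|\le2C_1\eta^{\varepsilon}\sup\nolimits_I|\hat v_0|.$$

For a fixed $v_0$, the probability that this occurs on at least $\varepsilon P_1/4$ regular arcs is at most

$$e^{O(M)}\exp\Big(-\frac{\varepsilon^2P_1T}{4H}\Big)\le e^{O(M)-14\gamma MT}.$$

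Summing over the net proves (11).

*Step 2: transfer to the eigenangles.* The pair $(\Theta,\Theta')$ has at most $M$ points, each in an arc of length at most $2R/M$. By Lemma 4.1(i), the probability that distinct eigenangles form a bad pair is at most $(4R)^M$ times the right side of (11).

There are $e^{O(M)}$ choices of $V$, of $(h_I)$ and of the family of short arcs, and this count does not depend on $T$. Summing over these choices and over $T\ge T_0$ gives at most $e^{-M}$ when $T_0$ is large. From now on we assume that the eigenangles form no bad pair and that (6) holds.

*Step 3: selecting eigenangles.* By (6), at most $(C_0R_1^{-1/2}+2\gamma)P_1\le\varepsilon P_1/20$ short arcs contain no strong eigenangle. Choose one strong eigenangle in each of the others to form $\Theta'$.

Let $V$ be a model space with modulus $P$. An arc $I\in\mathcal I_P$ contains at most $P_1/P+2\le\varepsilon M/(2P)$ points of $\Theta'$. Select $h$ other strong eigenangles in $I$, or all of them if there are fewer, and let $h_I$ be the number selected. Then $h-h_I\le(M/P-n(I))_+$, so (6) implies (8). Let $\Theta$ be the selected tuple.

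By homogeneity it suffices to prove (9) for unit vectors $v\in V$. Put $\tau=\|A(v+g)\|_2+\|g\|_*$. Applying (5) to $v+g$ and (4) to each block of $g$ gives

$$G_\Theta(v)^{1/2},\ G_{\Theta'}(v)^{1/2}\le\gamma^{-1/2}\|A(v+g)\|_2+C\|g\|_*\le C_2\tau.$$

Suppose that $0<C_2\tau\le e^{-T_0}$, and take the largest integer $T$ with $C_2\tau\le e^{-T}$. Since the pair is not bad, $|\hat v|\le2(eC_2\tau)^{1-\varepsilon}$ outside a set of measure at most $\varepsilon$. If $\tau=0$, let $T\to\infty$. If $C_2\tau>e^{-T_0}$, then (9) follows from $\|\hat v\|_{L^2}=1$ and Markov's inequality, after enlarging $C$. ∎

We add three comments. First, the choice $s=0$ gives a statement about all $K$-sparse vectors at once, as the RIP does. The sequence $g$ allows both approximate sparsity and interference from older inputs.

Second, the network enters only through (5) and Lemma 4.1. That lemma also holds for independent uniform eigenangles, with $z$ uniformly random or chosen as in [4], by the bounded differences inequality. The theorem therefore covers the model of [4, 5], including networks of uncoupled two-node oscillators.

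Third, the coherence of the dictionary affects the constants but not the threshold, provided that the waveforms have bounded length. Some such restriction is needed. Take $q=1$, $N\ge(1+\varepsilon)M$, and the span of the first $\rho N$ vectors of the length-$N$ discrete cosine transform. Requiring $\hat v$ to vanish at the eigenangles in a slightly enlarged band leaves a subspace of dimension at least $cN$. A standard Gaussian vector in it satisfies (3) and has $\|v\|_2^2\asymp N$. Yet $\mathbb E\|Av\|_2^2=O(1)$, since $\mathbb E|\hat v|^2=O(1)$ outside the band. This agrees with the contrast between wavelets and cosines in the simulations of [4].

## 5. STM CAPACITY FOR INFINITE STREAMS

Let $q=e^{-u/N}$, so that an input is attenuated by $e^{-u}$ while it crosses the window. We say that a flat $K$-sparse history $s$ is *recalled with accuracy $\delta$* if, for every flat $K$-sparse history $s'$,

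$$\|x(s)-x(s')\|_2\le2e^{-u}\sqrt N\quad\Longrightarrow\quad\sum_{n<(1-\delta)N}(s_n-s'_n)^2\le\delta N. \tag{12}$$

In that case the state may be read with an arbitrary error of norm $e^{-u}\sqrt N$. Every flat $K$-sparse history consistent with the reading is then an accurate estimate.

**Theorem 5.1.** *Fix $\mathcal D$, $L\ge1$ and $\varepsilon,\delta\in(0,1/2)$. There are $u_0,C,c>0$ such that the following hold for the network (1) whenever $N\le LM$ and $q=e^{-u/N}$ with $u\ge u_0$.*

*(a) If $K\le(1-\varepsilon)M$, each fixed flat $K$-sparse history is recalled with accuracy $\delta$, with probability at least $1-Ce^{-cM}$.*

*(b) If $2K\le(1-\varepsilon)M$, then with probability at least $1-Ce^{-cM}$, all flat $K$-sparse histories are recalled with accuracy $\delta$.*

*Proof.* We apply Theorem 4.5 with a parameter $\kappa\le\min\{\varepsilon,\delta/4\}$, chosen below, in place of $\varepsilon$. For (a) the fixed vector is $s^{(0)}$. For (b) it is zero and the sparsity is $2K$.

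Suppose that $s,s'$ satisfy the hypothesis in (12). Put $d=(s-s')/(2\sqrt N)$ and $p(\zeta)=\sum_{n<N}d_n\zeta^n$. By (2), $p$ has $L^4$ norm at most one on the unit circle, and hence on every smaller concentric circle.

Write $Qd=v+g$, where $v$ is the part in the window. For $u\ge2$,

$$\|v\|_2\le1,\qquad\|A(v+g)\|_2\le e^{-u},\qquad\|g\|_*\le\sum_{b\ge1}2^be^{-bu}\le4e^{-u}.$$

Since $\hat v(\theta)=p(qe(\theta))$, inequality (9) gives, for sufficiently large $u_0$,

$$|p(qe(\theta))|\le e^{-(1-2\kappa)u}\qquad\text{outside a set }E\text{ with }|E|\le\kappa. \tag{13}$$

We must now undo the damping. Let $\omega$ be the harmonic measure of $\{qe(\theta):\theta\in E\}$ in the annulus $q<|\zeta|<1$. For $0<t<u$, let $J(t)$ be the mean of $|p|^2e^{-2u\omega}$ over the circle $|\zeta|=e^{-t/N}$. The logarithm of the integrand is subharmonic, so $\log J$ is convex. We have $J(0+)\le1$, and (13) gives $J(u-)\le2e^{-2(1-2\kappa)u}$. Thus

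$$J(t)\le2e^{-2(1-2\kappa)t}.$$

The mean of $u\omega$ over the same circle is $t|E|$. Hence $u\omega\le1$ outside a set of measure at most $\kappa t$. On that set, Cauchy–Schwarz and the $L^4$ bound show that $|p|^2$ has integral at most $\sqrt{\kappa t}$. Parseval's identity now gives

$$\sum_{n<N}d_n^2e^{-2tn/N}\le2e^2e^{-2(1-2\kappa)t}+\sqrt{\kappa t}.$$

Multiplying by $e^{2(1-\delta)t}$ and using $\kappa\le\delta/4$, we obtain

$$\sum_{n<(1-\delta)N}d_n^2\le2e^2e^{-\delta t}+e^{2t}\sqrt{\kappa t}.$$

Choose $t$ large and then $\kappa$ small, so that the right side is at most $\delta/4$. Finally take $u_0>t$ large enough for (13). This proves (12). ∎

The undamped, finite-length setting of [4] is simpler. There $q=1$ and $g=0$, and (9) with the $L^4$ bound gives $\|d\|_2^2\le C_\kappa\|Ad\|_2^{2(1-\kappa)}+\sqrt\kappa$. The same thresholds therefore give recovery on the whole window.

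Neither threshold can be raised by changing the network.

**Theorem 5.2.** *Let the dictionary be a single spike. Suppose that $(1+2\varepsilon)M\le N\le LM$, that $\delta<\varepsilon/(8L)$, and that $M$ is large. Consider any linear network with $M$ nodes, deterministic or random.*

*(a) If $K\ge(1+\varepsilon)M$, some fixed flat $K$-sparse history fails to be recalled with accuracy $\delta$, with probability at least $1/2$.*

*(b) If $2K\ge(1+\varepsilon)M$, there is always a flat $K$-sparse history that is not recalled with accuracy $\delta$.*

*Both failures occur even when the state is read exactly.*

*Proof.* Consider histories supported on the first $\lceil(1+\varepsilon)M\rceil\le(1-\delta)N$ lags. On this space the state map has a kernel of dimension at least $\varepsilon M$. By (3), half of a centered Gaussian vector with covariance at most $I$ is flat with probability at least $13/16$.

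For (a), let $s$ be standard Gaussian on these lags, and obtain $s'$ by resampling its component in the kernel. The two states agree. With probability at least $5/8-o(1)$, both $s/2$ and $s'/2$ are flat and their squared distance is at least $\varepsilon M/4>\delta N$. Since $s$ is independent of the network, averaging yields a fixed history as claimed.

For (b), take a standard Gaussian vector in the kernel. Split its coordinates into two sets to write it as $s-s'$ with $s,s'$ both $K$-sparse. With positive probability, $s/2$ and $s'/2$ are flat and their squared distance is at least $\varepsilon M/8>\delta N$. ∎

Setting $K=\rho N$ gives the capacities $M/\rho$ and $M/(2\rho)$ announced in the introduction.

We finish with independent sparse inputs, the setting of [3], now for the exact dynamics and the best possible readout. Let each $s_n$ be zero with probability $1-\rho$ and standard Gaussian otherwise, independently of the other inputs and of the network. Let $y$ be the state plus independent Gaussian noise of variance $\sigma^2$ at each node. The *memory curve* is

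$$m(n)=\rho^{-1}\,\mathbb E\Big[\big(\mathbb E[s_n\mid y,W,z]\big)^2\Big]\in[0,1].$$

It is the fraction of the variance at lag $n$ that an optimal nonlinear readout explains.

**Corollary 5.3.** *Fix $\rho\in(0,1]$. Every stable linear network satisfies $\sum_{n\ge0}m(n)\le M/\rho$. For the network (1) with $q=e^{-u/M}$ and $\sigma\le e^{-u/\rho}$,*

$$\lim_{u\to\infty}\ \limsup_{M\to\infty}\ \frac1M\sum_{n\ge0}\big|m(n)-\mathbf 1\{n<M/\rho\}\big|=0.$$

*Proof.* Revealing the support of $s$ can only increase $m(n)$. Given the support and the network, the nonzero inputs are orthonormal Gaussian variables. Their conditional expectations are projections onto the span of the $M$ entries of $y$. By Bessel's inequality the squared norms of these projections sum to at most $M$, which proves the first claim.

For the second, fix small $\varepsilon,\delta$ and a large $\lambda$. Put $N=\lfloor(1-2\varepsilon)M/\rho\rfloor$ and $K=\lfloor(1-\varepsilon)M\rfloor$. Let $s'$ be a conditionally independent copy of $s$ given $(y,W,z)$. By (3), fourth-moment bounds for the older blocks, and the law of large numbers, $s/\lambda$ and $s'/\lambda$ are flat and $K$-sparse with probability $1-O(\lambda^{-4})-o(1)$. With probability $1-o(1)$ we also have

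$$\|x(s)-x(s')\|_2\le3\sigma\sqrt M\le2\lambda q^N\sqrt N.$$

For large $u$, apply Theorem 5.1(a) conditionally on $s$, and use Cauchy–Schwarz on the exceptional event. This gives

$$2\rho\sum_{n<(1-\delta)N}(1-m(n))=\mathbb E\sum_{n<(1-\delta)N}(s_n-s_n')^2\le\big(\lambda^2\delta+O(\lambda^{-2})+o(1)\big)N.$$

Choosing $\lambda$ large and then $\delta,\varepsilon$ small makes $M^{-1}\sum_{n<M/\rho}(1-m(n))$ arbitrarily small. By the first claim, $M^{-1}\sum_{n\ge M/\rho}m(n)$ is no larger. ∎

## 6. CONCLUSIONS

For sparse, spectrally flat streams and windows of length $O(M)$, a random orthogonal linear network recalls one event per node, or one per two nodes if all inputs must be served at once. For spikes this is the best that any linear network can do. The logarithms and the coherence factor of the RIP bound do not appear in these thresholds, and the infinite past does not lower them.

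Several questions remain. Our constants are independent of $M$ but very large, so the proof gives no useful noise level for a network of practical size. The decoder searches over supports, and we do not know whether a tractable method reaches the same threshold. We have also not determined the memory curve at fixed $u$ and $\sigma$, or treated windows with $N/M\to\infty$.
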